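# ENTROPY, FORGETTING AND THE THRESHOLD FOR CONSISTENT ESTIMATION OF JOINT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Marton and Shields proved that, for a weak Bernoulli process of entropy $H$, the empirical distribution of $k(n)$-blocks in a sample of length $n$ is almost surely consistent in variational distance when $k(n)\le(\log n)/(H+\varepsilon)$. We find the corresponding threshold for every ergodic finite-alphabet process. It is obtained by replacing $H$ with $\max(H,\theta)$, where $\theta$ is the exponential growth rate of the delay after which a $k$-block has forgotten the past. Their conclusion therefore holds for all $\varepsilon>0$ if and only if $\theta\le H$. When $\theta<H$, as for all weak Bernoulli processes of positive entropy, we also remove the $\varepsilon$: a nondecreasing $k(n)$ gives consistency if and only if $n\mu(X_1^{k(n)})\to\infty$ in probability. We show that $\theta\le H$ for ergodic processes with one strong mixing coefficient below $1/4$, and that $\theta=0$ for processes that are very weak Bernoulli at the almost sure rate $o(1/\log n)$. This rate cannot be relaxed to $O(1/\log n)$.

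*Key words and phrases.* Empirical distribution, entropy, variational distance, mixing conditions.

## 1. Introduction

The frequencies of the $k$-blocks in a sample of length $n$ estimate the $k$th-order distribution of an ergodic finite-alphabet process. A nondecreasing sequence $k(n)$ is called *admissible* if the variational error of this estimate tends to 0 almost surely when $k=k(n)$. Marton and Shields (1994), with a correction in Marton and Shields (1996), showed that for a weak Bernoulli process of entropy $H$ the condition

$$k(n)\le\frac{\log n}{H+\varepsilon}\tag{1}$$

implies admissibility. They also showed that for $k(n)\ge(\log n)/(H-\varepsilon)$ admissibility fails for every ergodic process of positive entropy.

This leaves two questions. For which processes does (1) suffice, and what replaces it for the others? And which sequences between the two bounds are admissible?

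There are two evident obstacles to estimation. The sample may be too short to contain the typical blocks, and entropy measures this. The sample may also end before the process has forgotten how it started. To measure the second obstacle we ask how long one must wait, with a random waiting time allowed, before the conditional law of a $k$-block given the past is close to its stationary law. If the answer is about $2^{\theta k}$, we call $\theta$ the *forgetting exponent*. Informally, our results are the following.

1. For every ergodic process these are the only obstacles on the exponential scale, and they do not compound. The block length $(\log n)/R$ is admissible if $R>\max(H,\theta)$ and inadmissible if $R<\max(H,\theta)$.
2. If $\theta<H$, then $k(n)$ is admissible exactly when the expected number of occurrences of a random $k(n)$-block tends to infinity in probability. This covers all weak Bernoulli processes of positive entropy, with no assumption on the mixing rate.
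3. Condition (1) suffices far outside the weak Bernoulli class. It suffices for all strongly mixing processes, for very weak Bernoulli processes with almost sure rate $o(1/\log n)$, and for simple random walk in random scenery, which is not even Bernoulli.

The closest earlier work, apart from that of Marton and Shields, is as follows. Ornstein and Weiss (1990) proved consistency for finitely determined processes in the weaker $\bar d$-distance. Steif (1997) extended the sufficiency of (1) to random fields that are quite weak Bernoulli with exponential rate. Shields (1993) constructed a stationary coding of an i.i.d. process with superexponential waiting times along a subsequence, which shows that (1) does not suffice for all Bernoulli processes. Shields (1996) gives an account of the one-dimensional theory.

Near the critical block length, the results we know of need much stronger hypotheses than ours. Flajolet, Kirschenhofer and Tichy (1988) treated fair coin tossing in a stronger, uniform metric. Peres and Weiss proved an almost sure Poisson law for block counts in uniform i.i.d. sequences [see Álvarez, Becher and Mereb (2022)], and Álvarez et al. (2024) extended it to exponentially $\psi$-mixing processes.

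Our method is to compare the empirical distribution with the average of the conditional laws of its blocks given their pasts. This comparison needs no mixing. The conditional laws are much flatter than point masses: apart from a small mass, they exceed the stationary law by a factor of only $2^{o(k)}$. For this reason the two obstacles combine through a maximum rather than a sum.

Section 2 contains the definitions and main statements, and Section 3 their proofs. Section 4 treats rates in the $\bar d$-distance and gives examples.

## 2. Definitions and statements of results

A *process* is a shift-invariant probability measure $\mu$ on $A^{\mathbb Z}$, where $A$ is finite. **All processes are assumed ergodic.** We write $P$ and $E$ for probability and expectation, $X_i$ for the coordinates, $T$ for the shift, and $\mathcal F_i=\sigma(X_j:j\le i)$. The law of $X_1^k=(X_1,\dots,X_k)$ is $\mu_k$. Logarithms are to base 2, and $H\ge0$ is the entropy of $\mu$. For a vector $v$ put $|v|=\sum_w|v(w)|$, so that $|p-p'|$ is the variational distance between probability vectors. The cardinality of a set $S$ is $\#S$.

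When $k$ is understood, let $W_i=X_{i+1}^{i+k}$ and let $e_i$ be the point mass at $W_i$, regarded as a vector indexed by $A^k$. Put

$$p_{k,n}=\frac1n\sum_{i=0}^{n-1}e_i,\qquad \hat\mu_{k,n}=p_{k,n-k+1}.$$

Thus $\hat\mu_{k,n}$ is the empirical $k$-block distribution of $X_1^n$. Throughout, $k(n)$ denotes a nondecreasing integer sequence with $1\le k(n)\le n$. It is *admissible* if $|\hat\mu_{k(n),n}-\mu_{k(n)}|\to0$ almost surely. Bounds such as (1) are required only for large $n$.

A *delay* is a nonrandom, finitely supported probability distribution $q$ on the nonnegative integers. The *forecast* with delay $q$ is the random probability vector

$$\pi_{k,q}=\sum_j q(j)\,P(X_{j+1}^{j+k}\in\cdot\mid\mathcal F_0).$$

We call $r>0$ a *forgetting rate* if there are delays $q_k$, supported in $[0,2^{rk}]$ for large $k$, such that

$$|\pi_{k,q_k}-\mu_k|\to0\quad\text{a.s.}$$

The *forgetting exponent* $\theta\in[0,\infty]$ is the infimum of the forgetting rates, with $\inf\emptyset=\infty$. The weak Bernoulli property asks that the entire future become nearly independent of the past after a fixed gap. A forgetting rate concerns only $k$ symbols, and allows a random gap exponentially long in $k$.

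The first two theorems locate the threshold.

**THEOREM 1.** *If $0<R<\max(H,\theta)$ and $k(n)\ge\lfloor(\log n)/R\rfloor$, then $k(n)$ is not admissible.*

**THEOREM 2.** *If $R>\max(H,\theta)$, then*
$$\max_{1\le k\le(\log n)/R}|\hat\mu_{k,n}-\mu_k|\to0\quad\text{a.s.}$$

The part of Theorem 1 in which $R<H$ is due to Marton and Shields. Together the two theorems give the following.

**COROLLARY 1.** *Condition (1) implies admissibility for every $\varepsilon>0$ if and only if $\theta\le H$.*

For the finer result, define
$$\Gamma_{k,n}(t)=P\big(n\mu_k(X_1^k)\le t\big).$$

**THEOREM 3.** *Suppose $\theta<H$. Then $k(n)$ is admissible if and only if*

$$n\,\mu_{k(n)}(X_1^{k(n)})\to\infty\quad\text{in probability}.\tag{2}$$

*Moreover, there are random variables $\epsilon_n\to0$ a.s. such that, for all $1\le k\le n$ and $L\ge1$,*

$$2\Gamma_{k,n}(1/L)-\frac2L\le|\hat\mu_{k,n}-\mu_k|\le2\Gamma_{k,n}(L)+\frac2{\sqrt L}+\epsilon_n.\tag{3}$$

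For fair coin tossing, (2) says that $\log n-k(n)\to\infty$. For i.i.d. processes that are not uniform on their support, the next corollary applies. In it, $\Phi$ is the standard normal distribution function.

**COROLLARY 2.** *Suppose that $\theta<H$ and that $(-\log\mu_k(X_1^k)-kH)/\sqrt k$ converges in law to $N(0,\sigma^2)$ with $\sigma>0$. Then*

$$\max_{1\le k\le n}\left|\,|\hat\mu_{k,n}-\mu_k|-2\Phi\Big(\frac{kH-\log n}{\sigma\sqrt k}\Big)\right|\to0\quad\text{a.s.}$$

*In particular, $k(n)$ is admissible if and only if $(\log n-k(n)H)/\sqrt{k(n)}\to\infty$.*

We turn to classes of processes. Put
$$\beta_g=\sup_k|P(X_{g+1}^{g+k}\in\cdot\mid\mathcal F_0)-\mu_k|.$$
A process is *weak Bernoulli* if $E\beta_g\to0$. By martingale and monotone convergence, this agrees with the definition by cylinder sets in Marton and Shields (1994).

*Random walk in random scenery* is the process $X_i=(\xi_i,\chi_{s_i})$, where the $\xi_i$ and $\chi_x$, $i,x\in\mathbb Z$, are independent fair signs, $s_0=0$ and $s_i-s_{i-1}=\xi_i$. It is ergodic with entropy 1, and it is not isomorphic to an i.i.d. process [Kalikow (1982)].

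**THEOREM 4.** *Weak Bernoulli processes, functions of irreducible finite Markov chains, and random walk in random scenery all have $\theta=0$.*

Theorem 3 therefore applies to all of these processes that have positive entropy.

The strong mixing coefficient $\alpha(g)$ is the supremum of $|P(B\cap C)-P(B)P(C)|$ over $B\in\mathcal F_0$ and $C\in\sigma(X_i:i\ge g)$. It never exceeds $1/4$, and the process is *strongly mixing* if $\alpha(g)\to0$. Weak Bernoulli processes are strongly mixing; see Bradley (2005).

**THEOREM 5.** *If $\mu$ is ergodic and $\alpha(g)<1/4$ for some $g\ge1$, then $\theta\le H$. Hence (1) implies admissibility for every $\varepsilon>0$.*

If $\theta>H$, Theorem 1 shows that (2) is not sufficient for admissibility. We make no claim about its sufficiency when $\theta=H$.

## 3. Proofs of results

Define
$$\nu_i=E[e_i\mid\mathcal F_i],\qquad\bar\nu_{k,n}=\frac1n\sum_{i=0}^{n-1}\nu_i .$$
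We will use the two limits

$$-\frac1k\log\mu_k(W_0)\to H,\qquad-\frac1k\log\nu_0(W_0)\to H\quad\text{a.s.}\tag{4}$$

The first is the Shannon–McMillan–Breiman theorem. The second is the ergodic theorem, because $\nu_0(W_0)=\prod_{i=1}^kP(X_i\mid\mathcal F_{i-1})$ and $E[-\log P(X_1\mid\mathcal F_0)]=H$. It appears in this form in Algoet and Cover (1988).

We collect some standard facts in a lemma. Part (d) goes back to Maker (1940).

**LEMMA 1.**

(a) *Each of $|p_{k,n}-\mu_k|$, $|\bar\nu_{k,n}-\mu_k|$ and $|\pi_{k,q}-\mu_k|$ is nondecreasing in $k$.*

(b) *If $m\le n$, the averages of the first $m$ and the first $n$ terms of a sequence of probability vectors are at distance at most $2(1-m/n)$.*

(c) *If a probability vector $p$ on $A^k$ has at most $m$ nonzero entries, then $|p-\mu_k|\ge2P(\mu_k(X_1^k)\le t)-2mt$ for all $t>0$.*

(d) *If $0\le f_k\le2$ and $f_k\to0$ a.s., then $E[f_k\mid\mathcal F_0]\to0$ a.s., and $n^{-1}\sum_{i=0}^{n-1}f_k\circ T^i\to0$ a.s. as $\min(k,n)\to\infty$.*

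(e) *Let $k_j\uparrow\infty$ with $k_{j+1}/k_j\to\lambda$. If delays $q_j$ supported in $[0,2^{rk_j}]$ satisfy $|\pi_{k_j,q_j}-\mu_{k_j}|\to0$ a.s., then $\theta\le\lambda r$.*

**PROOF.** Passing to a marginal cannot increase variational distance, which gives (a). Part (b) is immediate. For (c), the distance is at least twice the $\mu_k$-mass outside the support of $p$, and the blocks in that support with probability at most $t$ have total mass at most $mt$. The first assertion of (d) is conditional dominated convergence. For the second, apply the ergodic theorem to $\sup_{l\ge K}f_l$ and let $K\to\infty$. For (e), use the delay $q_j$ when $k_{j-1}<k\le k_j$ and apply (a). □

The negative result comes first.

**THEOREM 1.** *If $0<R<\max(H,\theta)$ and $k(n)\ge\lfloor(\log n)/R\rfloor$, then $k(n)$ is not admissible.*

**PROOF.** Suppose $R<H$, and choose $R<H'<H$. Apply Lemma 1(c) with $m=n$ and $t=2^{-k(n)H'}$. Since $nt\to0$, (4) shows that the variational error tends to 2. This argument works along any subsequence on which the lower bound for $k(n)$ holds.

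Now suppose $R<\theta$ and that $k(n)$ is admissible. Let $n_k=\lceil2^{Rk}\rceil$, so that $k(n_k)\ge k$ for large $k$, and let $m_k=n_k-k(n_k)+1$. By Lemma 1(a), $|p_{k,m_k}-\mu_k|\to0$ a.s. The uniform delay $q_k$ on $\{0,\dots,m_k-1\}$ is supported in $[0,2^{Rk}]$, and
$$|\pi_{k,q_k}-\mu_k|\le E\big[\,|p_{k,m_k}-\mu_k|\;\big|\;\mathcal F_0\big]\to0\quad\text{a.s.}$$
by Lemma 1(d). Thus $R$ is a forgetting rate, a contradiction. □

The positive results rest on two lemmas. In both we first work along the set
$$\mathcal N=\{\lceil2^{\sqrt t}\rceil:t=1,2,\dots\}.$$
Ratios of consecutive members of $\mathcal N$ tend to 1, and $\sum_{n\in\mathcal N}n^{-a}<\infty$ for every $a>0$.

The first lemma says that, for any ergodic process, $p_{k,n}$ estimates $\bar\nu_{k,n}$ with the error bound one would have for $n$ independent observations. The overlap of the windows does not cost a factor of $k$, which is essential for Theorem 3.

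**LEMMA 2.** *Let $c>0$. Almost surely, as $n\to\infty$, uniformly in $k\ge c\log n$ and $S\subset A^k$,*

$$\sum_{w\in S}|p_{k,n}(w)-\bar\nu_{k,n}(w)|\le\sqrt{\#S/n}+o(1).$$

**PROOF.** If $H=0$, the past determines the future, so $\nu_i=e_i$ a.s. and there is nothing to prove. Let $H>0$ and $\gamma=2^{-kH/2}$. Define the $\mathcal F_k$-measurable event
$$G_k=\{\nu_0(W_0)\le\gamma,\ \text{and }W_0\ne W_{-j}\text{ for }1\le j<k\}.$$
For $j\ge1$, the equation $W_0=W_{-j}$ determines $W_0$ as a function of $X_{-j+1}^0$. Hence
$$P(\nu_0(W_0)\le\gamma,\ W_0=W_{-j}\mid\mathcal F_0)\le\gamma .$$
Since $\sum_kk2^{-kH/2}<\infty$, the Borel–Cantelli lemma and (4) show that $G_k$ holds for all large $k$, almost surely.

Put
$$a_i=(1_{G_k}\circ T^i)\,e_i,\qquad b_i=E[a_i\mid\mathcal F_i],\qquad d_i=a_i-b_i,\qquad M_t=\sum_{0\le i\le t}d_i,$$
with $M_t=0$ for $t<0$. Then $0\le b_i(w)\le\min(\gamma,\nu_i(w))$. In the Euclidean inner product we have $\langle a_i,a_j\rangle=0$ for $0<|i-j|<k$, by the definition of $G_k$. Also $\langle a_i,a_i\rangle\le1$, $\langle b_i,b_j\rangle\le\gamma$ and $\langle a_i,b_j\rangle\ge0$. Expanding the square and separating the pairs with $|i-j|<k$ gives

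$$\|M_{n-1}\|^2\le n(1+2k\gamma)+2Q_n,\qquad Q_n=\sum_{i=0}^{n-1}\zeta_i,\quad\zeta_i=\langle M_{i-k},d_i\rangle.\tag{5}$$

The vector $M_{i-k}$ is $\mathcal F_i$-measurable, so $E[\zeta_i\mid\mathcal F_i]=0$. Thus (5) gives $E\|M_t\|^2\le n(1+2k\gamma)$ for all $t<n$. Bounding a conditional variance by the second moment, we obtain
$$E[\zeta_i^2\mid\mathcal F_i]\le\sum_wM_{i-k}(w)^2b_i(w)\le\gamma\|M_{i-k}\|^2 .$$
Since $\zeta_i$ is $\mathcal F_{i+k}$-measurable, $E\zeta_i\zeta_j=0$ when $|i-j|\ge k$. Consequently
$$EQ_n^2\le2k\sum_{i=0}^{n-1}E\zeta_i^2\le2k\gamma(1+2k\gamma)n^2,$$
and $P(Q_n>n/k)\le2k^3\gamma(1+2k\gamma)$. The sum of these bounds over $k\ge c\log n$ is $O(n^{-cH/4})$, which is summable over $\mathcal N$. So, almost surely, $\|M_{n-1}\|^2\le(1+o(1))n$ along $\mathcal N$, uniformly in $k\ge c\log n$. By the Cauchy–Schwarz inequality, for all $S$ at once,

$$\frac1n\sum_{w\in S}|M_{n-1}(w)|\le(1+o(1))\sqrt{\#S/n}.\tag{6}$$

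It remains to undo the truncation. We have $|e_i-a_i|=1_{G_k^c}\circ T^i$ and $|\nu_i-b_i|=P(G_k^c\mid\mathcal F_0)\circ T^i$. By Lemma 1(d), the averages of both over $0\le i<n$ tend to 0 a.s., uniformly in $k\ge c\log n$. The left side in the lemma is at most 2, so we may assume $\#S\le4n$. Then (6) proves the lemma along $\mathcal N$. For general $n$, pass to the largest member of $\mathcal N$ not exceeding $n$ and use Lemma 1(b). □

The second lemma says that the conditional laws average to $\mu_k$ in little more than the forgetting time. The entropy does not enter.

**LEMMA 3.** *If $R>\theta$, then $\max_{1\le k\le(\log n)/R}|\bar\nu_{k,n}-\mu_k|\to0$ a.s.*

**PROOF.** By Lemma 1(a) and (b), it is enough to take $k=\lfloor(\log n)/R\rfloor$ and let $n\to\infty$ in $\mathcal N$. A general $n$ is then compared with the next member of $\mathcal N$.

Choose a forgetting rate $r<R$, with delays $q_k$, and put $\eta=(R-r)/2$. Define the $\mathcal F_i$-measurable vectors
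$$b_i(w)=\nu_i(w)\,1\{\nu_i(w)\le2^{\eta k}\mu_k(w)\}.$$
By (4) and Lemma 1(d),

$$1-|b_0|=P\big(\nu_0(W_0)>2^{\eta k}\mu_k(W_0)\mid\mathcal F_0\big)\to0\quad\text{a.s.}\tag{7}$$

On vectors supported where $\mu_k>0$, use the Hilbert norm $\|v\|_*^2=\sum_wv(w)^2/\mu_k(w)$. It satisfies $|v|\le\|v\|_*$, and $\|b_i\|_*^2\le2^{\eta k}$. For fixed $j\ge1$, the vectors $b_i-E[b_i\mid\mathcal F_{i-j}]$ have mean square norm at most $2^{\eta k}$. Two of them are orthogonal in mean when their indices differ by at least $j$. Hence

$$E\Big|\frac1n\sum_{i=0}^{n-1}\big(b_i-E[b_i\mid\mathcal F_{i-j}]\big)\Big|\le\sqrt{2j\,2^{\eta k}/n}.\tag{8}$$

This is also true for $j=0$. With $i$ running over $0,\dots,n-1$, define
$$u=\frac1n\sum_ib_i,\qquad u'=\frac1n\sum_{i,j}q_k(j)E[b_i\mid\mathcal F_{i-j}],\qquad\rho=\frac1n\sum_{i,j}q_k(j)E[e_i\mid\mathcal F_{i-j}].$$
Averaging (8) over $j\le2^{rk}$ gives $E|u-u'|\le\sqrt2\,n^{-\eta/(2R)}$. So $|u-u'|\to0$ a.s. along $\mathcal N$.

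Coordinatewise, $0\le u\le\bar\nu_{k,n}$ and $0\le u'\le\rho$, and both upper bounds are probability vectors. By (7) and Lemma 1(d), $|\bar\nu_{k,n}-u|=1-|u|\to0$. Therefore also $|\rho-u'|=1-|u'|\to0$, and we conclude that $|\bar\nu_{k,n}-\rho|\to0$ a.s.

Finally, $E[e_i\mid\mathcal F_{i-j}]=E[e_j\mid\mathcal F_0]\circ T^{i-j}$. For fixed $j$, replacing $T^{i-j}$ by $T^i$ changes the average over $i$ by at most $2j/n$. Thus
$$|\rho-\mu_k|\le\frac{2\cdot2^{rk}}n+\frac1n\sum_{i=0}^{n-1}|\pi_{k,q_k}-\mu_k|\circ T^i,$$
which tends to 0 a.s. by Lemma 1(d). □

To combine the lemmas, note that for every $S\subset A^k$,

$$\begin{aligned}|p_{k,n}-\mu_k|&=2\sum_w\big(\mu_k(w)-p_{k,n}(w)\big)^+\\&\le2\mu_k(S^c)+2\sum_{w\in S}|p_{k,n}(w)-\bar\nu_{k,n}(w)|+2|\bar\nu_{k,n}-\mu_k|.\end{aligned}\tag{9}$$

Also $|\hat\mu_{k,n}-p_{k,n}|\le2k/n$ by Lemma 1(b), so these two distributions are interchangeable when $k=O(\log n)$.

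**THEOREM 2.** *If $R>\max(H,\theta)$, then $\max_{1\le k\le(\log n)/R}|\hat\mu_{k,n}-\mu_k|\to0$ a.s.*

**PROOF.** By Lemma 1(a) it suffices to treat $p_{k,n}$ with $k=\lfloor(\log n)/R\rfloor$. Choose $H<H'<R$ and let $S=\{w:\mu_k(w)\ge2^{-kH'}\}$. Then $\#S\le n^{H'/R}=o(n)$, and $\mu_k(S^c)\to0$ by (4). Lemmas 2 and 3 show that the other two terms in (9) tend to 0 a.s. □

When $\theta<H$, Lemma 3 remains valid beyond the entropy threshold, and Lemma 2 alone governs the transition.

**THEOREM 3.** *If $\theta<H$, then (3) holds, and $k(n)$ is admissible if and only if (2) holds.*

**PROOF.** The lower bound in (3) is Lemma 1(c) with $m=n$ and $t=1/(Ln)$. For the upper bound, fix $\theta<R<H$ and consider three ranges of $k$.

If $k\le(\log n)/(H+1)$, the error tends to 0 uniformly, by Theorem 2.

If $(\log n)/(H+1)<k\le(\log n)/R$, take $S=\{w:n\mu_k(w)>L\}$ in (9). Then $\mu_k(S^c)=\Gamma_{k,n}(L)$ and $\#S\le n/L$. Lemmas 2 and 3 give the bound, with a remainder that does not depend on $k$ or $L$.

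If $k>(\log n)/R$, then $\Gamma_{k,n}(L)\ge P(\mu_k(X_1^k)\le2^{-kR})$. By (4) this tends to 1 uniformly in the range considered, while the error is at most 2.

This proves (3). Condition (2) says that $\Gamma_{k(n),n}(L)\to0$ for every $L$, so it implies admissibility.

Conversely, let $k(n)$ be admissible. The first paragraph of the proof of Theorem 1 shows that $k(n)=O(\log n)$. Hence $|p_{k(n),n}-\mu_{k(n)}|\to0$ a.s. Fix $\delta>0$ and write $k=k(n)$ and $m=\lceil\delta n\rceil$. Since $k(n+m)\ge k$, Lemma 1(a) gives $|p_{k,n+m}-\mu_k|\to0$ as well. The identity
$$m\,(p_{k,m}\circ T^n-\mu_k)=(n+m)(p_{k,n+m}-\mu_k)-n\,(p_{k,n}-\mu_k)$$
now shows that $|p_{k,m}\circ T^n-\mu_k|\to0$ a.s. The vector $p_{k,m}\circ T^n$ has at most $m$ nonzero entries. Lemma 1(c), with $t=L/n$, yields $\limsup_n\Gamma_{k(n),n}(L)\le L\delta$. Since $\delta$ is arbitrary, (2) follows. □

**REMARK 1.** The last paragraph did not use $\theta<H$. Condition (2) is necessary for admissibility for every ergodic process of positive entropy.

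**PROOF OF COROLLARY 2.** Convergence to a continuous distribution function is uniform. So, for fixed $t>0$,
$$\Gamma_{k,n}(t)-\Phi\big((kH-\log n)/(\sigma\sqrt k)\big)\to0$$
as $k\to\infty$, uniformly in $n$. For fixed $k$, both terms tend to 0 as $n\to\infty$. The difference therefore tends to 0 as $n\to\infty$, uniformly in $k$. Substitute this in (3) and let $L\to\infty$. □

We next compute the forgetting exponent in the basic examples.

**THEOREM 4.** *Weak Bernoulli processes, functions of irreducible finite Markov chains, and random walk in random scenery all have $\theta=0$.*

**PROOF.** Fix $r>0$ and let $j=\lfloor2^{rk}\rfloor$.

The variables $\beta_g$ are nonincreasing in $g$. In the weak Bernoulli case they therefore tend to 0 a.s., and we take $q_k$ to be the point mass at $j$.

For a function of an irreducible chain, take $q_k$ uniform on $\{0,\dots,j\}$. Given the past of the chain, the law of its state after this delay converges to the stationary law, uniformly in the past. Neither applying the Markov kernel that generates the next $k$ symbols nor conditioning down to $\mathcal F_0$ can increase this uniform bound on the distance.

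For random walk in random scenery, take the point mass at $j$ again. Let $\mathcal G\supset\mathcal F_0$ be generated by the whole scenery and the steps $\xi_i$, $i\le0$. Put $l=\lceil k^{2/3}\rceil$. The walk leaves $[-l,l]$ within $k$ steps with probability at most $\delta_k=2\exp(-l^2/2k)$. For $y\in\{\pm1\}^{2l+1}$, let $K_y$ be the law of $X_1^k$ when the scenery is $y$ on $[-l,l]$ and $+1$ elsewhere. Then $\mu_k$ is within $2\delta_k$ of $\sum_y2^{-2l-1}K_y$. Likewise $P(W_j\in\cdot\mid\mathcal G)$ is within $2\delta_k$ of $\sum_y\omega(y)K_y$, where
$$\omega(y)=\sum_xP(s_j=x)\,1\{\chi_{x-l}^{x+l}=y\}.$$
The variable $\omega(y)$ has mean $2^{-2l-1}$. Its variance is at most $(4l+1)j^{-1/2}$, since disjoint scenery windows are independent and $\max_xP(s_j=x)\le j^{-1/2}$. Thus
$$E|\pi_{k,q_k}-\mu_k|\le4\delta_k+2^{2l+1}(4l+1)^{1/2}j^{-1/4},$$
which is summable in $k$. □

The strong mixing case needs a zero–one law. It says that a nearly invariant quantity which can be read from both the past and the future is nearly constant. The random rounding in the proof is the standard representation of the $\ell^1$-distance by random cuts.

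**LEMMA 4.** *Suppose $\alpha(g)<1/4$. For each $j$ let $U_j,V_j$ be nonnegative random vectors of mass at most 1, indexed by a finite set $I_j$. Assume that $U_j$ is $\sigma(X_i:i\ge g)$-measurable, that $V_j$ is $\mathcal F_0$-measurable, and that*
$$\sum_j\big(E|U_j-V_j|+E|U_j\circ T-U_j|\big)<\infty.$$
*Then $|U_j-EU_j|\to0$ a.s.*

**PROOF.** On an auxiliary probability space take independent unit-rate Poisson counting processes $N_{j,w}$, and put
$$h_j(u)=\big(N_{j,w}(u(w))\big)_{w\in I_j}.$$
The maps $h_j$ are independent and take countably many values, and $h_j(u)\ne h_j(v)$ has probability $1-\exp(-|u-v|)$. The two Borel–Cantelli lemmas give the following for nonrandom sequences $u_j,v_j$:

$(*)$ The event that $h_j(u_j)=h_j(v_j)$ for all large $j$ has probability 1 if $\sum_j|u_j-v_j|<\infty$, and probability 0 otherwise.

By Fubini's theorem, almost every realization of the $h_j$ is such that, $\mu$-a.s.,
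$$h_j(U_j)=h_j(V_j)=h_j(U_j\circ T)\quad\text{for all large }j.$$
Fix such a realization. Let $Z_J=(h_j(U_j))_{j\ge J}$ and $Z'_J=(h_j(V_j))_{j\ge J}$, so that $\delta_J=P(Z_J\ne Z_J')\to0$.

If the law of $Z_J$ has no atom, choose a Borel set $D$ with $P(Z_J\in D)=1/2$. The events $\{Z_J'\in D\}$ and $\{Z_J\in D\}$ then show that $\alpha(g)\ge1/4-3\delta_J/2$. So for large $J$ the law of $Z_J$ has an atom $(z_j)_{j\ge J}$. The event that $h_j(U_j)=z_j$ for all large $j$ has positive probability and is invariant up to a null set. By ergodicity it has probability 1.

Thus, for $\mu\times\mu$-almost every $(x,y)$, we have $h_j(U_j(x))=h_j(U_j(y))$ for all large $j$. This holds for almost every realization of the $h_j$. By Fubini's theorem and $(*)$, $\sum_j|U_j(x)-U_j(y)|<\infty$ for almost every $(x,y)$. In particular the terms tend to 0, and integrating over $y$ finishes the proof. □

We use the lemma twice. The first use selects a good scale by a pigeonhole argument on entropy, similar to the entropy decrement argument of Tao (2016). The second produces almost sure convergence through the $L^2$ bound for the ergodic Hilbert transform [Cotlar (1955)].

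**THEOREM 5.** *If $\mu$ is ergodic and $\alpha(g)<1/4$ for some $g\ge1$, then $\theta\le H$.*

**PROOF.** Fix $\varepsilon>0$, and write $\operatorname{Ent}(p)$ for the entropy of a probability vector.

*Step 1. There are integers $m_k\le2^{k(H+3\varepsilon)}$, for large $k$, with $E|p_{k,m_k}-\mu_k|\to0$.*

Let $n=\lceil2^{k(H+\varepsilon)}\rceil$. Apply Lemma 2 with $S=\{w:\mu_k(w)\ge2^{-k(H+\varepsilon/2)}\}$. Both $p_{k,n}$ and $\bar\nu_{k,n}$ have mean $\mu_k$, and $\mu_k(S^c)\to0$, so we get $E|p_{k,n}-\bar\nu_{k,n}|\to0$. By concavity, $E\operatorname{Ent}(\bar\nu_{k,n})\ge E\operatorname{Ent}(\nu_0)=kH$. Fano's inequality gives $|\operatorname{Ent}(p)-\operatorname{Ent}(p')|\le|p-p'|\,k\log\#A+1$ on $A^k$, and hence
$$E\operatorname{Ent}(p_{k,n})\ge kH-o(k).$$
(This is a form of the empirical entropy theorem of Ornstein and Weiss.) On the other hand, $E\operatorname{Ent}(p_{k,m})\le\operatorname{Ent}(\mu_k)=kH+o(k)$ for every $m$.

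Since $p_{k,2m}$ is the mean of $p_{k,m}$ and $p_{k,m}\circ T^m$, Pinsker's inequality gives
$$E\operatorname{Ent}(p_{k,2m})-E\operatorname{Ent}(p_{k,m})\ge\tfrac18E|p_{k,m}-p_{k,m}\circ T^m|^2 .$$
Sum this over $m=2^sn$, $0\le s\le\varepsilon k$. The left sides add up to $o(k)$. So one of these values, $m=m_k$, satisfies $E|p_{k,m_k}-p_{k,m_k}\circ T^{m_k}|\to0$.

Put $U_k=p_{k,m_k}\circ T^g$ and $V_k=p_{k,m_k}\circ T^{-m_k-k}$. These have the measurability required in Lemma 4. Composing $p_{k,m}$ with $T^i$ changes it by at most $2|i|/m$, so $E|U_k-V_k|\to0$ and $E|U_k\circ T-U_k|\to0$. Every subsequence has a further subsequence along which these quantities are summable, and Lemma 4 applies along it. As $EU_k=\mu_k$, Step 1 follows.

*Step 2. Construction of the delays.*

Let $f_k=\frac12|p_{k,m_k}-\mu_k|$. This is a function of $X_1^{m_k+k-1}$ with values in $[0,1]$, and $Ef_k\to0$. Put
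$$a=m_k+k+g,\qquad b=\lceil2^{\varepsilon k}\rceil a,\qquad\Lambda=\sum_{i=a}^b\frac1i\ge\varepsilon k\ln2,$$
and now define the scalars
$$U_k=\frac1\Lambda\sum_{i=a}^b\frac{f_k\circ T^i}i,\qquad V_k=\frac1\Lambda\sum_{i=a}^b\frac{f_k\circ T^{-i}}i .$$
They again have the required measurability. The sums $\sum_{i=a}^b\sin(it)/i$ are bounded uniformly in $a$, $b$ and $t$. By the spectral theorem for $f\mapsto f\circ T$, the $L^2$-norm of $U_k-V_k$ is $O(1/\Lambda)=O(1/k)$. Also $|U_k\circ T-U_k|\le2/(a\Lambda)$. These bounds are summable along $k_j=\lceil(1+\varepsilon)^j\rceil$, and $EU_k=Ef_k\to0$. Lemma 4 gives $U_{k_j}\to0$ a.s.

Let $q_k$ be the convolution of the weights $1/(i\Lambda)$, $a\le i\le b$, with the uniform law on $\{0,\dots,m_k-1\}$. For large $k$ it is supported in $[0,2^{k(H+5\varepsilon)}]$, and by convexity
$$|\pi_{k,q_k}-\mu_k|\le2E[U_k\mid\mathcal F_0].$$
Lemma 1(d) and (e) yield $\theta\le(1+\varepsilon)(H+5\varepsilon)$. Let $\varepsilon\to0$. □

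## 4. Rates in the $\bar d$-distance

For two laws on $A^n$, the distance $\bar d_n$ is the least expected fraction of disagreeing coordinates over all couplings. Put
$$v_n=\bar d_n\big(P(X_1^n\in\cdot\mid\mathcal F_0),\,\mu_n\big).$$
A process is *very weak Bernoulli*, or equivalently finitely determined, if $Ev_n\to0$. This is the class for which Ornstein and Weiss (1990) proved consistency in $\bar d$. A logarithmic rate is enough to obtain consistency in variational distance.

**THEOREM 6.** *If $v_n\log n\to0$ a.s., or if $Ev_n=O((\log n)^{-1}(\log\log n)^{-1-\delta})$ for some $\delta>0$, then $\theta=0$.*

**PROOF.** Fix $r>0$. Let $m=\lfloor2^{rk}\rfloor$ and $n=m+k-1$, and let $q_k$ be uniform on $\{0,\dots,m-1\}$. In an optimal coupling the expected number of disagreements is $nv_n$, and each disagreement lies in at most $k$ of the $m$ windows. Therefore
$$|\pi_{k,q_k}-\mu_k|\le2knv_n/m=O(v_n\log n).$$
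Under the first hypothesis this tends to 0 a.s. Under the second, its expectation is summable along $k=2^j$, and Lemma 1(e) gives $\theta\le2r$. □

The final theorem shows that the almost sure rate is sharp. It also shows that $\theta$ is not confined to the values $0$ and $\infty$. Shields (1993) already gives a Bernoulli process with no admissible sequence of order $\log n$; what part (a) adds is the rate.

**THEOREM 7.**

(a) *There is an ergodic process on four letters with $\theta=\infty$ such that $v_n\le C/\log n$ a.s. for a constant $C$ and all $n\ge2$.*

(b) *For each $c\in(0,\infty)$ there is an ergodic process on eight letters with $\theta=c$.*

In (b) we have $H\le3$, so for $c>3$ the threshold is $(\log n)/c$ and is not set by the entropy.

**PROOF.** Let $Y_i,Y_i'$, $i\in\mathbb Z$, be independent fair bits. Define the *level* of position $i$ by $\ell_i=\min\{j\ge1:Y_{i-j+1}=1\}$, so that $P(\ell_i=j)=2^{-j}$. For $j\ge1$ let $(Z_i^j)_{i\in\mathbb Z}$ be a stationary binary chain that at each step is *refreshed*, that is, replaced by a new fair bit, with probability $\lambda_j=2^{-c2^j}$, and otherwise keeps its value. The chains are independent of each other and of $Y,Y'$. The two processes are
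$$\text{(a)}\quad X_i=(Y_i,\ Z_i^{\ell_i})\ \text{ with }c=1,\qquad\qquad\text{(b)}\quad X_i=\big(Y_i,\ Y_i',\ Z_i^{\ell_i}\oplus Y'_{i-2^{\ell_i}}\big),$$
where $\oplus$ is addition mod 2. Both are factors of a product of mixing processes, hence ergodic. Let $\mathcal G\supset\mathcal F_0$ be generated by all the underlying variables with time index at most 0.

*Lower bounds for $\theta$.* In case (a), let $r>0$ be arbitrary, and choose $s\in(0,1)$ with $rs<c$. In case (b), let $0<r<c$, and choose $s\in(1,2)$ with $rs<c$. Put $k=\lceil s2^j\rceil$ with $j$ large. Let $I$ be the set of integers in $[j,k]$ in case (a), and in $(2^j,k]$ in case (b). Then $\tau=2^{-j}\#I$ converges to a limit in $(0,1)$ as $j\to\infty$.

For $i\in I$, the block $X_1^k$ reveals whether $\ell_i=j$, and if so it reveals $Z_i^j$. Define $\phi(X_1^k)=(-1)^{Z_i^j}$ for the first $i\in I$ of level $j$, and $\phi=0$ if there is none. Then $E\phi=0$. Any two of the events $\{\ell_i=j\}$ are disjoint or independent, so $P(\phi\ne0)\ge\tau-\tau^2/2\ge\tau/2$.

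For $d\ge0$, the events $\{\phi(W_{-k})\ne0\}$ and $\{\phi(W_d)\ne0\}$ depend on disjoint sets of the $Y_i$. The two bits that are read lie at most $d+2k$ steps apart in the chain $Z^j$. Hence
$$E[\phi(W_{-k})\phi(W_d)]\ge(\tau^2/4)(1-\lambda_j)^{d+2k}.$$
Since $W_{-k}$ is $\mathcal F_0$-measurable, every delay $q$ supported in $[0,2^{rk}]$ satisfies
$$E|\pi_{k,q}-\mu_k|\ge E\Big[\phi(W_{-k})\sum_w\phi(w)\big(\pi_{k,q}(w)-\mu_k(w)\big)\Big]\ge\frac{\tau^2}4(1-\lambda_j)^{2^{rk}+2k}.$$
The last factor tends to 1 because $rs<c$, so $r$ is not a forgetting rate. Thus $\theta=\infty$ in (a) and $\theta\ge c$ in (b).

*The rate in (a).* Build $X^*$ from an independent copy of the variables at times $i\le0$, together with the original $Y_i$, refresh times and new bits at times $i\ge1$. Then $X^*$ has law $\mu$ and is independent of $\mathcal G$. We have $X_i=X_i^*$ whenever $\ell_i\le i$ and the chain of index $\ell_i$ is refreshed during $[1,i]$. So, for $i\ge2$,
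$$P(X_i\ne X_i^*\mid\mathcal G)\le2^{-i}+\sum_j2^{-j}(1-\lambda_j)^i\le2^{-i}+\exp(-\sqrt i)+\frac4{\log i},$$
where the sum is split according to whether $2^j\le\frac12\log i$. Averaging over $i\le n$ gives $v_n\le C/\log n$.

*The upper bound in (b).* Let $r>c$ and $d=\lfloor2^{rk}\rfloor$, and consider the positions $i$ in the window $(d,d+k]$. Call $i$ *high* if $2^{\ell_i}\ge k$, and call $i-2^{\ell_i}$ its *pad index*. Let $D$ be the event that

1. $2^{\ell_i}\le d$ throughout the window;
2. every chain with $2^j<k$ is refreshed during $[1,d]$;
3. no high position shares its pad index with another position in the window.

The first two conditions fail with probability at most $2k/d+k\exp(-d\,2^{-ck})$.

Suppose a high position $i$ of level $j$ shares its pad index with a position $i'\ne i$ of level $l$. Then $0<|2^j-2^l|<k$, which forces $2^l<k$. The common pad index is at most $d$, so there are at most $2^l$ choices for $i'$. Each determines $i=i'+2^j-2^l\ge i'+j$, and the events $\{\ell_i=j\}$ and $\{\ell_{i'}=l\}$ are then independent. Summing $2^l\cdot2^{-l-j}$ over $l<\log k$ and $2^j\ge k$ shows that the third condition fails with probability at most $2(\log k)/k$. Hence $P(D)\to1$.

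The event $D$ depends only on the $Y_i$ and refresh times with $i\ge1$. On $D$, each high position uses a bit of $Y'$, with index in $[1,d]$, that enters $W_d$ nowhere else. Given all the other variables, the third coordinates at the high positions are therefore independent fair bits. On $D$, all remaining coordinates of $W_d$ are functions of the bits and refresh times at positive times. It follows that $P(\{W_d=w\}\cap D\mid\mathcal G)$ is nonrandom for each $w$, and so
$$|P(W_d\in\cdot\mid\mathcal G)-\mu_k|\le2P(D^c)\to0.$$
The same bound holds given $\mathcal F_0$. Thus $r$ is a forgetting rate, and $\theta=c$. □

## REFERENCES

ALGOET, P. and COVER, T. (1988). A sandwich proof of the Shannon–McMillan–Breiman theorem. *Ann. Probab.* **16** 899–909.

ÁLVAREZ, N., BECHER, V., CESARATTO, E., MEREB, M., PERES, Y. and WEISS, B. (2024). Poisson genericity in numeration systems with exponentially mixing probabilities. arXiv:2411.04116.

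ÁLVAREZ, N., BECHER, V. and MEREB, M. (2022). Poisson generic sequences. arXiv:2202.01632.

BRADLEY, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

COTLAR, M. (1955). A unified theory of Hilbert transforms and ergodic theorems. *Rev. Mat. Cuyana* **1** 105–167.

FLAJOLET, P., KIRSCHENHOFER, P. and TICHY, R. F. (1988). Deviations from uniformity in random strings. *Probab. Theory Related Fields* **80** 139–150.

KALIKOW, S. (1982). $T,T^{-1}$ transformation is not loosely Bernoulli. *Ann. of Math.* **115** 393–409.

MAKER, P. T. (1940). The ergodic theorem for a sequence of functions. *Duke Math. J.* **6** 27–30.

MARTON, K. and SHIELDS, P. C. (1994). Entropy and the consistent estimation of joint distributions. *Ann. Probab.* **22** 960–977.

MARTON, K. and SHIELDS, P. C. (1996). Correction: Entropy and the consistent estimation of joint distributions. *Ann. Probab.* **24** 541–545.

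ORNSTEIN, D. and WEISS, B. (1990). How sampling reveals a process. *Ann. Probab.* **18** 905–930.

SHIELDS, P. C. (1993). Waiting times: positive and negative results on the Wyner–Ziv problem. *J. Theoret. Probab.* **6** 499–519.

SHIELDS, P. C. (1996). *The Ergodic Theory of Discrete Sample Paths.* Amer. Math. Soc., Providence, RI.

STEIF, J. E. (1997). Consistent estimation of joint distributions for sufficiently mixing random fields. *Ann. Statist.* **25** 293–304.

TAO, T. (2016). The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum Math. Pi* **4** e8.
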